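# The Price of Local Optimality in Two-Armed Gaussian Bandits with Unknown Long-Run Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-budget best arm identification with two Gaussian arms. For independent rewards with unknown variances, Kato (2023) states that an adaptive Neyman allocation is *locally optimal*: it attains the known-variance error exponent $\Delta^2/(2(\sigma_1+\sigma_2)^2)$ up to a remainder $o(\Delta^2)$ as the gap $\Delta$ vanishes. We determine how far this guarantee extends when successive rewards of an arm may be correlated, and how small its remainder can be. Suppose that the lag-$k$ entry of each arm's precision operator is bounded by a known nonincreasing sequence $r_k$. A locally optimal strategy exists if and only if $\sum_k r_k<\infty$. One such strategy is then the best at every instance and every gap, and we compute its exponent. The remainder is governed by the tail of $(r_k)$ beyond the critical lag $(\sigma_1+\sigma_2)^2/\Delta^2$, and it must be paid even when the rewards are in fact independent. For $r_k=Lk^{-\alpha}$, it is asymptotic to an explicit constant times $|\Delta|^{4\alpha-2}$. For general summable $(r_k)$, the order $o(\Delta^2)$ cannot be improved.

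## 1 Introduction

This study concerns best arm identification (BAI) with a fixed budget, in which an experimenter spends $T$ draws on two arms and then names the arm with the larger mean. We allow the rewards of an arm to be serially correlated, as they are when an arm is one long run of a simulation.

The formal setting is as follows. For a function $u$ on $[-\pi,\pi]$, write $\langle u\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}u(\lambda)\,d\lambda$ and $u[k]=\langle u(\lambda)\cos k\lambda\rangle$. Let $\mathcal C_+$ be the set of even, continuous, strictly positive functions, with the supremum norm. Arm $a\in\{1,2\}$ carries a stationary Gaussian sequence $(Y_{a,n})_{n\ge1}$ with
$$\mathbb E\,Y_{a,n}=\mu_a,\qquad \mathrm{Cov}(Y_{a,n},Y_{a,n+k})=(1/\theta_a)[k],\qquad \theta_a\in\mathcal C_+ .$$
The two sequences are independent, and the $n$-th draw of arm $a$ reveals $Y_{a,n}$. The *long-run variance* of arm $a$ is $\sigma_a^2=1/\theta_a(0)$.

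For $\Theta\subset\mathcal C_+$, the model $\mathcal P(\Theta)$ consists of the instances $P=(\mu,\theta)$ with $\theta\in\Theta^2$ and $\Delta=\mu_1-\mu_2\ne0$. The best arm is $a^\star(P)$. A strategy knows $\Theta$ and $T$, draws arms adaptively and possibly at random, and recommends an arm $\widehat a_T$.

Our main model is specified by a constant $c_0\in(0,1)$ and an *envelope* $r_1\ge r_2\ge\dots\ge0$:
$$\Theta(r)=\{\theta\in\mathcal C_+:\ c_0\le\theta\le1/c_0,\ \ |\theta[k]|\le r_k\text{ for all }k\ge1\}.$$
Here $\theta[k]$ is the lag-$k$ entry of the precision operator. Thus $-\theta[k]/\theta[0]$ is the correlation of two terms at lag $k$, given the rest of the two-sided sequence. The envelope $r=0$ gives the model of Kato (2023), with independent rewards and variances in a known interval.

**Background.** For independent rewards with known variances, the best exponential rate of the misidentification probability is
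$$\Gamma(P)=\frac{\Delta^2}{2(\sigma_1+\sigma_2)^2},$$
and the Neyman allocation attains it (Glynn and Juneja, 2004; Kaufmann et al., 2016). Theorem 4.1 of Kato (2023) gives the rate $\Gamma(P)-o(\Delta^2)$ with estimated variances. Section 6.2 of that paper argues informally that variance estimation causes the remainder. It gives neither a lower bound on the remainder nor its order.

**Our approach and contribution.** We first prove a lower bound on the misidentification probability of every locally optimal strategy. We then match it at every gap, by tracking the Neyman allocation with a tapered Whittle estimator. This identifies the smallest possible remainder.

At instances whose rewards are actually independent, the remainder behaves as follows. We write $k^*=(\sigma_1+\sigma_2)^2/\Delta^2$.

| Envelope | Smallest remainder as $\Delta\to0$ |
|---|---|
| finitely many $r_k>0$ | eventually zero |
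| $r_k=L\rho^k$, $0<\rho<1$ | $\rho^{(2+o(1))k^*}$ |
| $r_k=Lk^{-\alpha}$, $\alpha>1$ | $(C+o(1))\lvert\Delta\rvert^{4\alpha-2}$, with $C$ explicit |
| $\sum r_k<\infty$ | $o(\Delta^2)$, with no better rate in general |
| $\sum r_k=\infty$ | no locally optimal strategy exists |

For example, with unit variances and $r_k=L/k^2$, the best exponent is
$$\frac{\Delta^2}{8}-\frac{L^2\Delta^6}{24}+o(\Delta^6).$$

**Organization.** Section 2 states the lower bound, Section 3 defines the strategy, and Section 4 states its optimality and evaluates the remainder. Sections 5–7 contain the proofs. Section 8 discusses the results, and Section 9 reviews related work.

**Notation.** Let $N_{a,t}$ be the number of draws of arm $a$ in the first $t$ rounds, and $\overline Y_{a,n}$ the average of its first $n$ rewards. For functions, $\|u\|^2=\langle u^2\rangle$. For vectors, $|\cdot|$ is the Euclidean norm, and for matrices, $\|\cdot\|$ is the operator norm. We write $\Sigma_n(u)=(u[j-k])_{j,k\le n}$, and $\mathbf 1$ for a vector of ones.

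## 2 Lower Bound for Locally Optimal Strategies

Given a strategy, let $\underline E(P)$ and $\overline E(P)$ be the lower and upper limits, as $T\to\infty$, of
$$-\frac1T\log\mathbb P_P(\widehat a_T\ne a^\star(P)).$$
The strategy is *consistent* if its misidentification probability tends to zero at every $P\in\mathcal P(\Theta)$. It is *locally optimal* if, in addition, for every $\theta\in\Theta^2$ and $m\in\mathbb R$,
$$\underline E(P)\ge\Gamma(P)-o(\Delta^2)\qquad\text{as }(\mu_1,\mu_2)\to(m,m).$$

The Neyman allocation for $\theta$ is $w_a^*(\theta)=\sigma_a/(\sigma_1+\sigma_2)$. For $w\in[0,1]$, define
$$g_\theta(w)=\frac1{2\big(\sigma_1^2/w+\sigma_2^2/(1-w)\big)},$$
with value zero at the endpoints. For $\Delta>0$,
$$\Delta^2g_\theta(w)=\min_{x+y=\Delta}\Big\{\frac{wx^2}{2\sigma_1^2}+\frac{(1-w)y^2}{2\sigma_2^2}\Big\},\tag{1}$$
and the minimum is attained with $x,y\in[0,\Delta]$. The function $\Delta^2g_\theta$ is continuous and concave. Its maximum is $\Gamma(P)$, attained only at $w_1^*(\theta)$.

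For $\vartheta,\theta\in\mathcal C_+$, let
$$K(\vartheta,\theta)=\tfrac12\big\langle\theta/\vartheta-1-\log(\theta/\vartheta)\big\rangle .$$
For an instance $P=(\mu,\theta)$, define
$$E^*(P)=\inf_{\vartheta\in\Theta^2}\Big\{\Delta^2g_\theta\big(w_1^*(\vartheta)\big)+\sum_{a=1}^2w_a^*(\vartheta)K(\vartheta_a,\theta_a)\Big\}.\tag{2}$$

**Theorem 2.1 (Lower bound).** *Let $\Theta\subset\mathcal C_+$. Every strategy that is locally optimal on $\mathcal P(\Theta)$ satisfies $\overline E(P)\le E^*(P)$ for all $P\in\mathcal P(\Theta)$.*

The second term in (2) is the cost of making the data look like $\vartheta$. The first is the cost of reversing the means under the allocation that $\vartheta$ calls for. Taking $\vartheta=\theta$ shows that $E^*(P)\le\Gamma(P)$.

## 3 The NA-TW Strategy

Let $\Theta\subset\mathcal C_+$ be convex and compact. This holds for $\Theta(r)$ when $\sum r_k<\infty$, because the Fourier series of its members converge uniformly over the class. Our strategy combines the Neyman allocation (NA) with a tapered Whittle (TW) estimator.

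### 3.1 Estimation of the Target Allocation Ratio

Let $\Pi_n=I-\mathbf 1\mathbf 1^\top/n$. Let $H_n$ be the diagonal matrix whose $j$-th entry is $\min\{1,\ j/\sqrt n,\ (n+1-j)/\sqrt n\}$. For every $n\ge1$, set
$$Z_{a,n}=H_n\Pi_n(Y_{a,1},\dots,Y_{a,n})^\top,\qquad W_{a,n}(\vartheta)=\tfrac12Z_{a,n}^\top\Sigma_n(\vartheta)Z_{a,n}-\tfrac n2\langle\log\vartheta\rangle .$$
The function $W_{a,n}$ is continuous and strictly convex. It therefore has a unique minimizer $\widehat\theta_{a,n}$ on $\Theta$, which depends continuously on the data.

### 3.2 Sampling and Recommendation Rules

The strategy draws the arm that is behind its estimated Neyman share. At the end, it compares sample averages.

> **Algorithm 1 (NA-TW strategy).**
> 1. Draw each arm once.
> 2. For $t=3,\dots,T$, let $n_a=N_{a,t-1}$. Draw arm 1 if $n_1/(n_1+n_2)<w_1^*(\widehat\theta_{1,n_1},\widehat\theta_{2,n_2})$, and draw arm 2 otherwise.
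> 3. Recommend an arm maximizing $\overline Y_{a,N_{a,T}}$.

The sampling rule uses neither $T$, nor $\Delta$, nor a bound on the means.

## 4 Misidentification Probability and the Optimal Remainder

**Theorem 4.1 (Exponent of the NA-TW strategy).** *Let $\Theta\subset\mathcal C_+$ be convex and compact. The NA-TW strategy is locally optimal, and for every $P\in\mathcal P(\Theta)$,*
$$\lim_{T\to\infty}-\frac1T\log\mathbb P_P(\widehat a_T\ne a^\star(P))=E^*(P).$$

Hence $R(P)=\Gamma(P)-E^*(P)$ is the smallest remainder of a locally optimal strategy. We now evaluate it for $\Theta=\Theta(r)$. Write $\Gamma=\Gamma(P)$ and
$$\tau(x)=\sum_{k>x}r_k,\qquad k^*=\frac1{2\Gamma}=\frac{(\sigma_1+\sigma_2)^2}{\Delta^2}.$$
We call $P$ an *independent instance* if $\theta_a\equiv\sigma_a^{-2}$ and $c_0<\sigma_a^2<1/c_0$ for both arms.

**Theorem 4.2 (Critical lag).** *A locally optimal strategy on $\mathcal P(\Theta(r))$ exists if and only if $\sum_kr_k<\infty$. In that case, the following hold.*

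*(i) There is $C$, depending only on $c_0$, such that $R(P)\le C\,\Gamma\,\tau(k^*/C)^2$ for every instance with $k^*\ge C$.*

*(ii) Fix the variances of an independent instance and $\epsilon\in(0,1)$. There are $c_\epsilon,C_\epsilon>0$ such that, for all sufficiently small $|\Delta|$,*
$$c_\epsilon\,\Gamma\,\tau\big((1+\epsilon)k^*\big)^2\ \le\ R(P)\ \le\ C_\epsilon\,\Gamma\,\tau\big((1-\epsilon)k^*\big)^2 .$$

*(iii) If all $r_k$ are positive, then $R(P)>0$ at every independent instance, whatever its gap.*

Part (ii) says that, for small gaps, dependence at lags below $k^*$ can be learned without loss in the exponent. The loss comes from the dependence that the model allows at longer lags.

**Theorem 4.3 (Exact constant).** *Let $r_k=Lk^{-\alpha}$ with $L>0$ and $\alpha>1$. At an independent instance with fixed variances, as $\Delta\to0$,*
$$R(P)\sim\frac{L^2}{4(2\alpha-1)(\sigma_1+\sigma_2)}\left[\frac{2\alpha}{\alpha-1}\Big(\sigma_1^{3/\alpha-1}+\sigma_2^{3/\alpha-1}\Big)\right]^{2\alpha}\left(\frac{\sigma_1\sigma_2\,\Gamma}{\sigma_1+\sigma_2}\right)^{2\alpha-1}.$$

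**Corollary 4.4 (The order $o(\Delta^2)$ is best possible).** *Fix the variances of an independent instance, a number $\delta>0$, and a positive function $\psi(\Delta)=o(\Delta^2)$. There is an envelope with $\sum r_k\le\delta$ for which $R(P)/\psi(\Delta)\to\infty$ as $\Delta\to0$.*

## 5 Proof of Theorem 2.1

### Step 1: Facts on Toeplitz Matrices

We use the following classical facts for even continuous $u$ and $v$ (Grenander and Szegő, 1958; Gray, 2006). Write $A_n\approx B_n$ if both sequences have bounded operator norms and the Frobenius norm of $A_n-B_n$ is $o(\sqrt n)$. This relation is preserved by products, and it implies $\operatorname{tr}A_n-\operatorname{tr}B_n=o(n)$.

* **(T1)** The map $u\mapsto\Sigma_n(u)$ is linear and order preserving. In particular, the eigenvalues of $\Sigma_n(u)$ lie in $[\min u,\max u]$.
* **(T2)** $\Sigma_n(u)\Sigma_n(v)\approx\Sigma_n(uv)$. If $u>0$, then $\Sigma_n(u)^{-1}\approx\Sigma_n(1/u)$ and $\log\det\Sigma_n(u)=n\langle\log u\rangle+o(n)$.
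* **(T3)** $|\Sigma_n(u)\mathbf 1-u(0)\mathbf 1|^2=o(n)$. Hence $\mathbf 1^\top\Sigma_n(u)^{\pm1}\mathbf 1=n\,u(0)^{\pm1}+o(n)$ if $u>0$.

Fact (T2) passes from trigonometric polynomials to continuous functions by (T1). For (T3), Bessel's inequality bounds the left side by $\langle(u-u(0))^2|\sum_{j\le n}e^{ij\lambda}|^2\rangle$, which is $o(n)$ by Fejér's theorem.

### Step 2: Change of Measure

**Lemma 5.1.** *Let $P=(\mu,\theta)$ and $Q=(\nu,\vartheta)$ in $\mathcal P(\Theta)$ have different best arms. Every consistent strategy satisfies*
$$-\frac1T\log\mathbb P_P(\widehat a_T\ne a^\star(P))\le\sum_a\frac{\mathbb E_QN_{a,T}}T\,\kappa_a+o(1),\qquad \kappa_a=K(\vartheta_a,\theta_a)+\frac{\theta_a(0)(\nu_a-\mu_a)^2}{2}.$$

*Proof.* Let $\ell_a(n)$ be the log-likelihood ratio of $Q$ to $P$ for the first $n$ rewards of arm $a$. The formula for the divergence between Gaussian vectors, with (T2) and (T3), gives $\mathbb E_Q\ell_a(n)=n\kappa_a+o(n)$.

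Under $Q$, the centered variable $\ell_a(n)-\mathbb E_Q\ell_a(n)$ has the form $\sum_j\{s_j(\xi_j^2-1)+t_j\xi_j\}$, with independent standard normal $\xi_j$. By (T1), $\sum_j(s_j^2+t_j^2)=O(n)$, so its fourth moment is $O(n^2)$. Therefore
$$\mathbb E_Q\max_{n\le T}|\ell_a(n)-n\kappa_a|\le O(T^{3/4})+o(T)=o(T).$$

The log-likelihood ratio of the whole history is $\sum_a\ell_a(N_{a,T})$, since the sampling probabilities cancel. Thus the divergence between the two laws of the history is $\sum_a\kappa_a\mathbb E_QN_{a,T}+o(T)$.

Let $\mathcal A=\{\widehat a_T=a^\star(Q)\}$. By data processing, this divergence is at least $\mathbb P_Q(\mathcal A)\log(1/\mathbb P_P(\mathcal A))-\log2$. Consistency gives $\mathbb P_Q(\mathcal A)\to1$, and the lemma follows. ∎

### Step 3: Local Optimality Determines the Allocation Near a Tie

Assume $\mu_1>\mu_2$, and fix $\vartheta\in\Theta^2$ and $m\in\mathbb R$. For $t>0$, let $Q_t=((m-t^2,m+t^2),\vartheta)$. Choose a sequence of budgets along which $\overline E(P)$ is attained and $\mathbb E_{Q_t}N_{1,T}/T$ converges. Call the limit $w_t$.

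Let $(x_t,y_t)\in[0,t]^2$ be a minimizer in (1) for the parameter $\vartheta$, the gap $t$ and the weight $w_t$. Put $P_t=((m+x_t,m-y_t),\vartheta)$. Lemma 5.1 for the pair $(P_t,Q_t)$ gives
$$\underline E(P_t)\le t^2g_\vartheta(w_t)+O(t^3).$$
Local optimality forces $g_\vartheta(w_t)\to\max g_\vartheta$, so $w_t\to w_1^*(\vartheta)$ as $t\to0$.

Now apply Lemma 5.1 to $(P,Q_t)$ and let $t\to0$:
$$\overline E(P)\le\sum_aw_a^*(\vartheta)\Big\{K(\vartheta_a,\theta_a)+\frac{(m-\mu_a)^2}{2\sigma_a^2}\Big\}.$$
Minimizing over $m$ by (1), and then over $\vartheta$, proves the theorem. ∎

## 6 Proof of Theorem 4.1

Steps 1–3 concern one arm, so we omit its index. Write $f=1/\theta$ and $S_N=\sum_{j\le N}(Y_j-\mu)$.

### Step 1: The Effect of the Taper

**Lemma 6.1.** $\mathrm{Cov}(Z_n)\preceq(1+o(1))\,\Sigma_n(\theta)^{-1}$.

*Proof.* By (T3), $\|\Pi_n\Sigma_n(f)(I-\Pi_n)\|\to0$. Hence $\Pi_n\Sigma_n(f)\Pi_n\preceq\Sigma_n(f)+o(1)I$. Since $\mathrm{Cov}(Z_n)=H_n\Pi_n\Sigma_n(f)\Pi_nH_n$, it suffices to prove
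$$\|\Sigma_n(f)^{1/2}H_n\Sigma_n(\theta)^{1/2}\|\le1+o(1).\tag{3}$$

Let $\Lambda(u)=(u[j-k])_{j,k\in\mathbb Z}$ act on $\ell^2(\mathbb Z)$. Then $\|\Lambda(u)\|=\|u\|_\infty$ and $\Lambda(u)\Lambda(v)=\Lambda(uv)$. Extend $H_n$ by zero. Its consecutive diagonal entries differ by at most $n^{-1/2}$, so its commutator with the shift by $k$ has norm at most $|k|n^{-1/2}$. Approximation by trigonometric polynomials gives $\|H_n\Lambda(u)-\Lambda(u)H_n\|\to0$ for every even continuous $u$. As $f\theta=1$,
$$\|\Lambda(\sqrt f)H_n\Lambda(\sqrt\theta)\|\le\|H_n\|+o(1)\le1+o(1).$$

For $u>0$, the restriction of $\Lambda(\sqrt u)$ to vectors supported on $\{1,\dots,n\}$ has Gram matrix $\Sigma_n(u)$. It is therefore $\Sigma_n(u)^{1/2}$ followed by an isometry. So the norm just bounded equals the norm in (3). ∎

### Step 2: The Moment Generating Function at a Fixed Alternative

**Lemma 6.2.** *Fix $\vartheta\in\mathcal C_+$ and $b_0>0$. There is $n_0$ such that, uniformly in $n_0\le n\le N\le T$ and $|b|\le b_0$,*
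$$\log\mathbb E\exp\{W_n(\theta)-W_n(\vartheta)+bS_N\}=Nb^2\sigma^2/2+o(T).$$

*Proof.* Let $M_n=\Pi_nH_n\Sigma_n(\theta-\vartheta)H_n\Pi_n$, and let $M$ be $M_n$ padded with zeros to size $N$. Put
$$B=\Sigma_N(f)^{1/2}M\,\Sigma_N(f)^{1/2},\qquad v=\Sigma_N(f)^{1/2}\mathbf 1 .$$
The matrices $B$, $M_n\Sigma_n(f)$ and $\Sigma_n(\theta-\vartheta)\mathrm{Cov}(Z_n)$ have the same nonzero eigenvalues.

For some $\delta\in(0,1)$ we have $\theta-\vartheta\le(1-\delta)\theta$. By (T1) and Lemma 6.1, for $n\ge n_0$ these eigenvalues lie in a fixed compact subinterval of $(-\infty,1)$. Gaussian integration shows that the quantity in the lemma equals
$$\frac n2\langle\log(\vartheta/\theta)\rangle-\frac12\log\det(I-B)+\frac{b^2}2v^\top(I-B)^{-1}v .\tag{4}$$

Since $H_n\approx I$ and $\Pi_n\approx I$, fact (T2) gives
$$n^{-1}\operatorname{tr}\big[(M_n\Sigma_n(f))^j\big]\to\langle(1-\vartheta/\theta)^j\rangle\qquad\text{for every }j .$$
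Approximating $\log(1-x)$ uniformly by polynomials yields $\log\det(I-B)=n\langle\log(\vartheta/\theta)\rangle+o(n)$. The first two terms in (4) thus sum to $o(n)$.

Finally, $M\mathbf 1=0$, so $Bv=\Sigma_N(f)^{1/2}M(\Sigma_N(f)\mathbf 1-\sigma^2\mathbf 1)$. This vector has norm $o(\sqrt N)$ by (T3), uniformly in $n$. Hence
$$v^\top(I-B)^{-1}v=|v|^2+v^\top(I-B)^{-1}Bv=N\sigma^2+o(N).\qquad∎$$

### Step 3: A Joint Chernoff Bound for the Spectrum and the Mean

**Lemma 6.3.** *Uniformly in $1\le n\le N\le T$ and $|b|\le b_0$,*
$$\log\mathbb E\exp\{nK(\widehat\theta_n,\theta)+bS_N\}\le Nb^2\sigma^2/2+o(T).$$

*Proof.* Because $\Theta$ is convex, the derivative of $W_n$ at $\widehat\theta_n$ in the direction $\theta-\widehat\theta_n$ is nonnegative. That is, $Z_n^\top\Sigma_n(\theta-\widehat\theta_n)Z_n\ge n\langle\theta/\widehat\theta_n-1\rangle$. It follows that
$$nK(\widehat\theta_n,\theta)\le W_n(\theta)-W_n(\widehat\theta_n).\tag{5}$$

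Fix $\epsilon>0$. By compactness, there are finitely many $\vartheta^{(j)}\in\mathcal C_+$ such that each $\vartheta\in\Theta$ satisfies $\vartheta^{(j)}\le\vartheta\le e^{2\epsilon}\vartheta^{(j)}$ for some $j$. For this $j$, fact (T1) gives $W_n(\vartheta)\ge W_n(\vartheta^{(j)})-n\epsilon$. Therefore
$$e^{nK(\widehat\theta_n,\theta)}\le e^{n\epsilon}\sum_je^{W_n(\theta)-W_n(\vartheta^{(j)})}.$$
Lemma 6.2 now gives the claim with an extra term $\epsilon T$, for all $n\ge n_0(\epsilon)$.

For $n<n_0(\epsilon)$, the term $nK(\widehat\theta_n,\theta)$ is bounded, and $\log\mathbb Ee^{bS_N}=Nb^2\sigma^2/2+o(T)$ by (T3). Since $\epsilon$ is arbitrary, the lemma follows. ∎

### Step 4: A Pathwise Inequality for the Sampling Rule

Write $N_a=N_{a,T}$ and $U=\sigma_1^2/N_1+\sigma_2^2/N_2$.

**Lemma 6.4.** *On every sample path there are $1\le n_a\le N_a$ such that*
$$\frac{\Delta^2}{2U}+\sum_an_aK(\widehat\theta_{a,n_a},\theta_a)\ge(T-1)E^*(P).$$

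*Proof.* Let $p=w_1^*(\theta)$, $G=\Delta^2g_\theta$ and $E^*=E^*(P)$. If $N_a>(T-1)w_a^*(\theta)$ for both arms, then $\Delta^2/(2U)\ge(T-1)\Gamma(P)$, which suffices.

Otherwise, assume that $w:=N_1/(T-1)\le p$. The other case is symmetric. Then $N_2\ge2$. Let $(n_1,n_2)$ be the counts just before the last draw of arm 2, so that $n_2=N_2-1$. Put $v=n_1/(n_1+n_2)$ and $\widehat\theta=(\widehat\theta_{1,n_1},\widehat\theta_{2,n_2})$. The sampling rule implies
$$w_1^*(\widehat\theta)\le v\le w\le p .$$

Some point $\vartheta\in\Theta^2$ on the segment from $\theta$ to $\widehat\theta$ therefore has $w_1^*(\vartheta)=v$. Along this segment, $\theta_a/\vartheta_a$ moves monotonically away from 1 at every frequency. Hence $K(\vartheta_a,\theta_a)\le K(\widehat\theta_a,\theta_a)$, and (2) gives
$$E^*-G(v)\le J:=vK(\widehat\theta_1,\theta_1)+(1-v)K(\widehat\theta_2,\theta_2).$$

Write $w=\gamma v+(1-\gamma)p$ with $\gamma\in[0,1]$. Concavity of $G$ and $G(p)\ge E^*$ imply
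$$E^*-G(w)\le\gamma(E^*-G(v))\le\gamma J .$$
Moreover, $1-w\ge\gamma(1-v)$, so
$$\gamma\le\frac{1-w}{1-v}=\frac{n_1+n_2}{T-1}.$$
Thus $(T-1)E^*\le(T-1)G(w)+(n_1+n_2)J$. The proof ends by noting that
$$(T-1)G(w)=\frac{\Delta^2}{2(\sigma_1^2/N_1+\sigma_2^2/(N_2-1))}\le\frac{\Delta^2}{2U}.\qquad∎$$

### Step 5: Completion of the Proof

Assume $\Delta>0$. Consider deterministic integers $1\le n_a\le N_a$ with $N_1+N_2=T$, and define $U$ as above. Set $b_1=-\Delta/(UN_1)$ and $b_2=\Delta/(UN_2)$, so that $|b_a|\le\Delta/\sigma_a^2$. Let
$$\Xi=\sum_a\Big\{n_aK(\widehat\theta_{a,n_a},\theta_a)+b_aN_a(\overline Y_{a,N_a}-\mu_a)\Big\}-\frac{\Delta^2}{2U}.$$
We have $\sum_aN_ab_a^2\sigma_a^2/2=\Delta^2/(2U)$. Lemma 6.3 and the independence of the arms give $\mathbb Ee^{\Xi}\le e^{o(T)}$, uniformly in the four integers.

If $\overline Y_{1,N_1}\le\overline Y_{2,N_2}$, the two linear terms in $\Xi$ sum to at least $\Delta^2/U$. By Lemma 6.4, misidentification therefore implies $\Xi\ge(T-1)E^*(P)$ for one of at most $T^3$ choices of the integers. Markov's inequality and a union bound yield
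$$\mathbb P_P(\widehat a_T\ne a^\star(P))\le T^3\exp\{-(T-1)E^*(P)+o(T)\}.$$

It remains to check local optimality. By compactness, the weights $w_a^*(\vartheta)$ are bounded away from zero. Thus $E^*(P)>0$, and the strategy is consistent.

Fix $\theta$, and let $\vartheta^\Delta$ attain the infimum in (2). Since $E^*\le\Gamma$, we have $K(\vartheta_a^\Delta,\theta_a)=O(\Delta^2)$. Every limit point of $\vartheta^\Delta$ as $\Delta\to0$ must then equal $\theta$, so
$$\|\vartheta_a^\Delta-\theta_a\|_\infty\to0 .\tag{6}$$
Consequently $E^*(P)\ge\Delta^2g_\theta(w_1^*(\vartheta^\Delta))=\Gamma(P)-o(\Delta^2)$. The strategy is locally optimal, and Theorem 2.1 supplies the reverse inequality $\overline E(P)\le E^*(P)$. ∎

## 7 Proofs of Theorems 4.2 and 4.3

### Step 1: Existence of a Locally Optimal Strategy

If $\sum r_k<\infty$, existence follows from Theorem 4.1.

Suppose that $\sum r_k=\infty$, and take an independent instance. For a small fixed $\delta>0$, let
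$$\vartheta_1=\theta_1+\delta\,\frac{\sum_{k=1}^dr_k\cos k\lambda}{\sum_{k=1}^dr_k},\qquad\vartheta_2=\theta_2 .$$
For large $d$, this pair belongs to $\Theta(r)^2$. We have $\vartheta_1(0)=\theta_1+\delta$, whereas
$$\|\vartheta_1-\theta_1\|^2\le\frac{\delta^2r_1}{\sum_{k\le d}r_k}\to0 .$$
Hence $E^*(P)\le\Delta^2g_\theta(w)$ for some $w\ne w_1^*(\theta)$ that does not depend on $\Delta$. By Theorem 2.1, a locally optimal strategy would lose a fixed fraction of $\Gamma$ at all gaps. This contradicts local optimality.

From now on, $\sum r_k<\infty$.

### Step 2: Reduction to a Quadratic Problem

Write $p=w_1^*(\theta)$, $q=1-p$ and $h_a=\vartheta_a/\theta_a-1$. The log-odds of $w=w_1^*(\vartheta)$ exceed those of $p$ by
$$u=\frac12\log\frac{1+h_2(0)}{1+h_1(0)} .$$
Direct substitution gives $p^2/w+q^2/(1-w)=1+z$, where $z=2pq(\cosh u-1)$. Therefore
$$R(P)=\max_{\vartheta\in\Theta(r)^2}F(\vartheta),\qquad F(\vartheta)=\Gamma\frac z{1+z}-\sum_aw_a^*(\vartheta)K(\vartheta_a,\theta_a).\tag{7}$$

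Let $x=|h_1(0)|+|h_2(0)|$ and $J=p\|h_1\|^2+q\|h_2\|^2$. As $\max_a\|h_a\|_\infty\to0$, we have $w\to p$ and
$$K(\vartheta_a,\theta_a)=(1+o(1))\frac{\|h_a\|^2}4,\qquad\frac z{1+z}=(1+o(1))pq\,u^2,\qquad|u|\le(1+o(1))\frac x2 .$$
The last relation is an equality when $h_1(0)h_2(0)\le0$.

So, for each $\eta\in(0,1)$, there is a supremum-norm neighborhood of $\theta$, independent of $\Delta$, on which
$$4F\le(1+\eta)pq\,\Gamma x^2-(1-\eta)J,\tag{8}$$
$$4F\ge(1-\eta)pq\,\Gamma x^2-(1+\eta)J\qquad\text{if }h_1(0)h_2(0)\le0 .\tag{9}$$
By (6), the maximizer in (7) lies in this neighborhood when $|\Delta|$ is small. Near an independent instance, the only constraints on $h_a$ are $|h_a[k]|\le\sigma_a^2r_k$ for $k\ge1$.

### Step 3: Upper Bounds on the Remainder

All members of $\Theta(r)$ take values in $[c_0,1/c_0]$. With $e_a=\vartheta_a-\theta_a$, formula (7) therefore gives
$$F\le\sum_a\big\{C_1\Gamma e_a(0)^2-C_2\|e_a\|^2\big\},$$
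where $C_1,C_2>0$ depend only on $c_0$. Split the Fourier series of $e_a$ at lag $d$ and use the Cauchy–Schwarz inequality:
$$|e_a(0)|\le\sqrt{2d+1}\,\|e_a\|+4\tau(d).$$
Take $d=k^*/C\ge1$ with $C\ge3C_1/C_2$. Then $2C_1\Gamma(2d+1)\le C_2$, and so $F\le64C_1\Gamma\tau(d)^2$. This proves (i).

At an independent instance, put $y=\|h_1\|+\|h_2\|$ and $d=(1-\epsilon)k^*$. Then $J\ge pq\,y^2$, and the same splitting gives $x\le\sqrt{2d+1}\,y+2(\sigma_1^2+\sigma_2^2)\tau(d)$. Hence
$$x^2\le(1+\eta)(2d+1)y^2+4(1+1/\eta)(\sigma_1^2+\sigma_2^2)^2\tau(d)^2 .$$
Choose $\eta$ with $(1+\eta)^2(1-\epsilon)<1-\eta$. Since $(2d+1)\Gamma\to1-\epsilon$, substitution into (8) leaves a negative coefficient of $y^2$ for small $|\Delta|$. The other term gives the upper bound in (ii).

### Step 4: Lower Bounds on the Remainder

Let $d=\lfloor(1+\epsilon)k^*\rfloor$, and define
$$\phi(\lambda)=\sum_{k\in\mathbb Z}r_{\max\{|k|,d+1\}}\,e^{ik\lambda}.$$
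Then $0\le\phi[k]\le r_k$ for $k\ge1$, and
$$\|\phi\|_\infty=\phi(0)=(2d+1)r_{d+1}+2\tau(d).$$
This tends to zero with $\Delta$, because $r$ is nonincreasing and summable. Also $\phi(0)\ge(2d+3)r_{d+1}$, so
$$\|\phi\|^2\le r_{d+1}\phi(0)\le\frac{\phi(0)^2}{2d+3}\le\frac{\Gamma\phi(0)^2}{1+\epsilon}.\tag{10}$$

Take $h_1=\delta q\phi$ and $h_2=-\delta p\phi$ with $0<\delta\le c_0$. Whenever $\delta\phi(0)$ is small enough, this pair is feasible, and (9) and (10) give
$$4R(P)\ge\delta^2pq\,\Gamma\phi(0)^2\Big(1-\eta-\frac{1+\eta}{1+\epsilon}\Big).$$
Choose $\eta$ so that the bracket is positive.

With $\delta=c_0$ and $\Delta\to0$, the inequality $\phi(0)\ge2\tau((1+\epsilon)k^*)$ gives the lower bound in (ii). With $\Delta$ fixed and $\delta$ small, we obtain (iii). This proves Theorem 4.2. ∎

*Proof of Corollary 4.4.* The sequence
$$j\mapsto\sup\{(\psi(\Delta)/\Delta^2)^{1/4}:\ 2k^*\ge j\}$$
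tends to zero. Every such sequence is eventually dominated by a convex sequence decreasing to zero. The latter is the tail sequence $\tau(j)$ of a nonincreasing summable envelope. Rescale this envelope so that its sum is at most $\delta$. Part (ii) then gives $R(P)\ge c\,\Delta^2(\psi(\Delta)/\Delta^2)^{1/2}$ for some $c>0$ and all small $|\Delta|$. ∎

### Step 5: The Constant for a Polynomial Envelope

Let $L_a=L\sigma_a^2$ and $s=(2\alpha-1)/(\alpha-1)>2$. Let $m_a(x)$ be the minimum of $\|h\|^2$ subject to $h(0)=x>0$ and $|h[k]|\le L_a|k|^{-\alpha}$ for $k\ne0$.

For each $t>0$, the coefficients $h[0]=t$ and $h[k]=\min\{t,L_a|k|^{-\alpha}\}$ minimize $\|h\|^2-2t\,h(0)$ term by term. They therefore attain $m_a(x)$ at $x=h(0)$, and every $x>0$ arises in this way. The minimizer has $\|h\|_\infty=x$.

With $d=(L_a/t)^{1/\alpha}$, comparison of sums with integrals gives, as $t\to0$,
$$x\sim\frac{2\alpha}{\alpha-1}\,td,\qquad m_a(x)\sim\frac{4\alpha}{2\alpha-1}\,t^2d .$$
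Eliminating $t$,
$$m_a(x)\sim\frac2s\Big(\frac{2\alpha}{\alpha-1}L_a^{1/\alpha}\Big)^{1-s}x^s\qquad(x\to0).$$
Hölder's inequality, with its equality case, then yields
$$\min_{\substack{x_1+x_2=x\\x_1,x_2\ge0}}\{p\,m_1(x_1)+q\,m_2(x_2)\}\sim\frac2sD^{1-s}x^s,\qquad D=\frac{2\alpha}{\alpha-1}\sum_aL_a^{1/\alpha}\,w_a^*(\theta)^{1/\alpha-1}.$$

The function $pq\,\Gamma x^2-\frac2sD^{1-s}x^s$ is maximized at $x=(pq\,\Gamma)^{\alpha-1}D^\alpha$, which tends to zero. Multiplying its two coefficients by factors close to one multiplies its maximum by a factor close to one, uniformly in $\Gamma$.

Apply (8) at the maximizer of $F$. Apply (9) at the minimizers above, taken with opposite signs. Letting $\Delta\to0$ and then $\eta\to0$, we obtain
$$4R(P)\sim\max_{x\ge0}\Big\{pq\,\Gamma x^2-\frac2sD^{1-s}x^s\Big\}=\frac{D^{2\alpha}(pq\,\Gamma)^{2\alpha-1}}{2\alpha-1}.$$
Substituting $w_a^*(\theta)=\sigma_a/(\sigma_1+\sigma_2)$ proves Theorem 4.3. ∎

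## 8 Discussion

### 8.1 When the Small-Gap Limit Is Needed

If only finitely many $r_k$ are positive, Theorem 4.2(i) shows that the remainder vanishes for all small gaps. This includes $r=0$. Otherwise, part (iii) shows that no locally optimal strategy attains $\Gamma$ at any independent instance. The small-gap limit of Kato (2023) is thus indispensable once the model allows dependence of unbounded range, however weak.

A strategy also cannot adapt to the envelope. If it is locally optimal on $\mathcal P(\Theta(r))$, it pays the remainder associated with $r$ even on independent data.

### 8.2 Strategies Tuned to One Gap

One might give up local optimality and design a strategy for a single known gap. The loss persists in the worst case.

**Proposition 8.1.** *Let $\sum r_k<\infty$ and $\epsilon\in(0,1)$. There is $c>0$ such that the following holds for all small $\Delta>0$. Every consistent strategy, including one that depends on $\Delta$, has an instance $P\in\mathcal P(\Theta(r))$ with gap $\Delta$ and*
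$$\underline E(P)\le\Gamma(P)-c\,\Delta^2\,\tau\big(4(1+\epsilon)/\Delta^2\big)^2 .$$

*Proof.* Let $Q_t$ have means $(-t,t)$ and independent rewards of unit variance. Let $w_t$ be a limit point of $\mathbb E_{Q_t}N_{1,T}/T$, and let $w$ be a limit point of $w_t$ as $t\downarrow0$.

Take $\phi$ from Step 4 of Section 7, with $\Gamma=\Delta^2/8$. Set $\theta=(1+\phi,1-\phi)$ if $w\ge1/2$, and $\theta=(1-\phi,1+\phi)$ otherwise. Then $1/2$ lies between $w$ and $w_1^*(\theta)$, so $g_\theta(w)\le g_\theta(1/2)$.

Let $P=((x,-y),\theta)$, where $(x,y)$ attains (1) for the weight $w$. Lemma 5.1 gives
$$\underline E(P)\le\Delta^2g_\theta(1/2)+\max_aK(1,\theta_a).$$
The expansions in Step 2 of Section 7 show that
$$\Gamma(P)-\Delta^2g_\theta(1/2)=(1+o(1))\frac{\Delta^2\phi(0)^2}{32},\qquad K(1,\theta_a)=(1+o(1))\frac{\|\phi\|^2}4 .$$
The claim follows from (10) and $\phi(0)\ge2\tau(4(1+\epsilon)/\Delta^2)$. ∎

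## 9 Related Work

### 9.1 Fixed-Budget BAI with Unknown Variances

The closest work is Kato (2023), from which we take the notion of local optimality and the question about its remainder. Our proofs do not rely on its theorems. Wu and Zhou (2018) compute the exponent of a two-phase Neyman rule for independent Gaussian rewards. Li and Wan (2026) prove that, with unrestricted variances, every consistent procedure that tracks the optimal static allocation has exponent zero. They also characterize when tracking forces a zero exponent, through a weighted divergence. Our $E^*$ is a quantity of that kind, and we show that it is attained for two dependent Gaussian arms.

Lemma 5.1 adapts the change of measure of Kaufmann et al. (2016). The idea that a guarantee at some instances constrains the allocation, and hence the exponent elsewhere, appears in Degenne (2023) and Wang et al. (2024). The form of the sampling rule in Algorithm 1 goes back to Robbins et al. (1967).

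### 9.2 Dependent Rewards and Spectral Estimation

Selection with estimated long-run variances has been studied in the fixed-confidence setting, for example by Kim and Nelson (2006). Our estimator is a constrained form of the tapered Whittle estimator (Dahlhaus, 1988). Bercu et al. (1997) show that a few extreme eigenvalues can change the large deviations of Toeplitz quadratic forms. Lemma 6.1 uses the taper to control these eigenvalues. Inequality (5) is a version of the Pythagorean inequality for reverse information projections (Csiszár and Matúš, 2003).

The extremal problem in Section 7 is a modulus-of-continuity problem in the sense of Donoho and Liu (1991). The impossibility for nonsummable envelopes parallels the ill-posedness of long-run variance estimation (Pötscher, 2002). The failure of adaptation parallels the result of Low (1997) for confidence intervals. To our knowledge, the optimal exponent under serial dependence, the critical lag and the sharp remainder are new.

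## 10 Conclusion

We determined the best error exponent of a locally optimal strategy for two stationary Gaussian arms with unknown spectra. Local optimality is possible exactly for summable envelopes. Its price is set by the dependence allowed beyond lag $(\sigma_1+\sigma_2)^2/\Delta^2$, and no rate better than $o(\Delta^2)$ holds for all such envelopes. Our results take $T\to\infty$ before $\Delta\to0$ and assume that an arm advances only when drawn. Finite budgets and arms that evolve between draws are not treated.
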